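# Autocurriculum for Agents: Each Turn Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model answers a prompt in one turn, an outcome verifier can reduce the number of teacher demonstrations needed for error $\varepsilon$ from about $d/\varepsilon$ to $d\cdot\mathrm{polylog}(1/\varepsilon)$, where $d$ is the dimension of the model class (Rajaraman et al., 2026a). We determine the corresponding cost for an *agent*, which takes $H$ irreversible turns in an unknown stochastic environment. For fixed $H$, the worst-case number of teacher-supervised episodes is $d\log^H(1/\varepsilon)$, up to lower-order factors. This growth saturates at $H\approx\sqrt{\log(1/\varepsilon)}$, where the cost is $d\cdot2^{\Theta(\sqrt{\log(1/\varepsilon)})}$. Thus autocurriculum beats every power of $1/\varepsilon$ in every environment, but polylogarithmic supervision is impossible over long horizons. The long-horizon upper bound is a black-box reduction to next-token prediction, and the lower bounds are information-theoretic. We also show that a verifier that rejects the teacher with probability $\eta$ changes the cost to $d(1+\eta/\varepsilon)$, up to subpolynomial factors.

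## 1 Introduction

Language models increasingly work as agents that call tools, read the results, and decide what to do next. Teaching such an agent is expensive, whereas checking whether an episode succeeded is often cheap. Behavior cloning ignores this cheap signal. It needs about $d/\varepsilon$ demonstrations to reach failure rate $\varepsilon$, and without reward feedback an interactive teacher does not improve the worst-case dependence on $\varepsilon$ (Foster et al., 2024).

For single-turn reasoning, Rajaraman et al. (2026a) found a much better approach. Their *autocurriculum* uses a verifier to select prompts for the teacher, trains several weak models, and takes a vote over their final answers. It needs only $d\cdot\mathrm{polylog}(1/\varepsilon)$ demonstrations.

An agent cannot vote over final outcomes, because it must commit to each action before seeing where that action leads. It also faces a new difficulty: *a correct correction can hurt*. The agent may have been succeeding in its own way. After adopting one of the teacher's actions, it reaches unfamiliar states and starts to fail. This leads to our question.

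> *How much teacher supervision does a reliable agent need when it can observe its own failures?*

### 1.1 Contributions

Write $L=\log_2(1/\varepsilon)$. We show that the answer is governed by

$$Q=\left(L/H_\varepsilon^2\right)^{H_\varepsilon},\qquad\text{where }H_\varepsilon=\min\{H,\lfloor\sqrt L/3\rfloor\}.$$

**Section 3: Supervised fine-tuning for agents.** Our algorithm, `AutoRepair`, uses $d\,Q^{O(1)}$ supervised episodes, up to logarithmic factors. It accesses the model class only through next-token prediction. The environment is arbitrary, and many behaviors may be correct. The algorithm also tolerates a fallible teacher and a verifier with systematic errors. This addresses, for supervised fine-tuning, the question of imperfect verification raised by Rajaraman et al. (2026a).

**Section 4: The cost of each turn.** Every learner needs $d\,Q^{\Omega(1)}$ supervised episodes, even with unlimited computation. For fixed $H$, the exponent of $L$ is exactly $H$. The hard environment conceals each lesson until all earlier lessons have been learned.

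| Setting | Upper bound | Lower bound |
|---|---|---|
| $H=1$, unique answers (Rajaraman et al., 2026a) | $d\cdot\mathrm{poly}(L)$ | |
| $H\ge2$, demonstrations on chosen prompts | $d/\varepsilon$ | $d/\varepsilon$ |
| Fixed $H$ | $d\,L^H\log L$ | $d\,(L/\log L)^H$ |
| $H\ge\sqrt L$ | $d\,L^{3/2}\,4^{\sqrt L}$ | $d\,2^{\sqrt L}/L$ |
| Teacher rejected with probability $\eta\ge2\varepsilon$ | $d\,(\eta/\varepsilon)\,Q^{O(1)}$ | $d\,\eta/\varepsilon$ |

*Table 1: Supervised episodes. We omit logarithms of the horizon, response length, vocabulary size and $1/\delta$, a factor $L$ in the second row, and constants depending on $H$ in the third. The third upper bound also trains on rejected episodes. With next-token prediction alone it is larger by a factor $L$.*

### 1.2 Organization

Section 2 defines the setting. Sections 3 and 4 present the upper and lower bounds, and Section 5 discusses open directions. Related work and complete proofs are in the appendices.

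## 2 Preliminaries

**Basic notation.** The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, while $O_H$ and $\Omega_H$ hide constants depending on $H$. Let $\binom{k}{\le r}=\sum_{i=0}^r\binom ki$. We assume $L\ge9$ and $\delta\in(0,1/2)$. Since $x\log(L/x^2)$ is increasing on $[1,\sqrt L/3]$,

$$Q\ge\max\{L,\ 9^{H_\varepsilon}\}.\tag{1}$$

**Environments.** Let $\Sigma$ be a finite vocabulary with $|\Sigma|\ge2$. An episode has a transcript $(o_1,y_1,\dots,o_H,y_H)$. The observation $o_1$ is the prompt. Each response $y_h\in\Sigma^T$ contains the reasoning and the action for turn $h$.

The environment draws a hidden random seed $\omega$, and $o_h$ is an arbitrary function of $(\omega,y_{1:h-1})$. At the end, a verifier accepts or rejects as an arbitrary function of $(\omega,y_{1:H})$. This includes every partially observed Markov decision process with a randomized success signal. A *state* is a history $s_h=(o_1,y_1,\dots,o_h)$. A *prefix* is either empty or of the form $(s_h,y_h)$, in which case it has length $h$.

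**Models and agents.** A *context* is a state together with a partial response. A *model* $\pi$ maps contexts to tokens, and $\pi[s]\in\Sigma^T$ denotes the response it generates autoregressively at state $s$.

The model class $\Pi$ has Natarajan dimension at most $d$, where $d\ge1$. That is, there are no $d+1$ contexts, each with two distinct designated tokens, on which $\Pi$ realizes all $2^{d+1}$ choices. We make the usual measurability assumptions and set

$$\bar d=d\log(HT|\Sigma|)+\log(1/\delta).$$

An *agent* $P$ is any possibly randomized map from states to responses. Its rejection probability is $\mathrm{Err}(P)$.

**Assumption 2.1 (Realizable teacher).** The teacher is a model $\pi^\star\in\Pi$ with $\mathrm{Err}(\pi^\star)\le\eta$, for a known $\eta\in[0,1]$.

**Definition 2.2 (Endorsement).** A model $\pi$ *endorses* a prefix if $\pi[s_h]=y_h$ at every turn of that prefix. A set of models endorses it if every member does. A prefix or episode is *clean* if $\pi^\star$ endorses it. Define

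$$\mathrm{Exc}(P)=\Pr(\text{the episode played by }P\text{ is rejected and is not clean}).$$

A clean episode equals the teacher's episode on the same seed. Hence $\mathrm{Err}(P)\le\mathrm{Err}(\pi^\star)+\mathrm{Exc}(P)$.

**Definition 2.3 (Learning setting).** The learner may play independent episodes and observe their verdicts. It may also open teacher *sessions*. A session allows at most one query $\mathtt{CoT}(s_h)=\pi^\star[s_h]$ for each $h\in[H]$. We write $n_{\mathtt{CoT}}$ for the worst-case number of sessions. The returned agent has no access to the teacher or verifier.

Our algorithm uses a session either to label a finished episode or to let the teacher take over an unfinished one. Its training primitive is $\mathtt{NTP}(D)$, which returns any $\pi\in\Pi$ with $\pi[s]=y$ for all teacher-labeled pairs $(s,y)\in D$. Equivalently, it returns any minimizer of the next-token 0–1 loss.

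## 3 SFT: Fine-Tuning Agents with Teacher Supervision

We first explain why selecting prompts is insufficient, and then give the algorithm and its guarantee.

### 3.1 Prior Work: Demonstrations and Prompt Selection

Next-token prediction on $\widetilde O(\bar d/\varepsilon)$ demonstrations gives $\mathrm{Exc}\le\varepsilon$ (Foster et al., 2024; Joshi et al., 2025). Choosing the prompts improves this exponentially in the single-turn setting. With two turns, the rare situations can arise after the prompt, and the improvement disappears.

**Proposition 3.1 (Prompt selection is insufficient).** Let $H=2$, $\eta=0$ and $T\ge\log_2(16(n+1))$. There is a class of dimension at most $d$ with the following property. Suppose a learner plays at most $n$ episodes and obtains at most $d/(16\varepsilon)$ fresh teacher demonstrations on prompts of its choice. Then in some environment it returns an agent with $\mathrm{Err}>\varepsilon$ with probability at least $1/2$.

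*Proof.* See Appendix B.3.

### 3.2 Reducing the Cost of Supervision: Repair and Veto

**Algorithm idea.** Suppose the current agent $P$ rarely fails. We show some of its failures to the teacher and train a model $g$. At the first state where $g$ disagrees with $P$, it proposes a correction. We then recursively learn how to continue after that correction.

The recursive call cannot rescue every episode it receives, since some already contain a fatal mistake. It therefore also returns a set of models that can *veto* the correction. After a veto, the agent carries on with $P$. A mistaken veto matters only if $P$ would have failed, so vetoes need only moderate accuracy on the failures of $P$.

Formally, a *gate* $G$ is a deterministic rule that plays an episode and may, at some prefix, *hand over* control. Let $\mu(G)$ be the probability that it does. A *continuation* is a deterministic rule for finishing the episode from the handed-over prefix. We use two experiments.

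- $\mathtt{Takeover}(G)$ runs $G$. The episode is *flagged* if $G$ hands over, and the teacher is the continuation.
- $\mathtt{Review}(G,P,W)$ runs $G$ followed by the continuation $P$. The episode is *flagged* if $G$ hands over, the model set $W$ endorses the handed-over prefix, and the verifier rejects.

Fix an integer $k\ge1$. Set $R=\min\{H,k\}$, $K=2\binom{k}{\le H+1}$, and

$$\frac1\gamma=\max\Big\{2\Big(\frac2\varepsilon\Big)^{1/k},\ 8(R+1)\Big(1+\frac\eta\varepsilon\Big)\Big\},\qquad\tau=\frac{\varepsilon}{16(R+1)}.$$

For a large universal constant $C_0$, let

$$\Lambda=d\log\frac{HT|\Sigma|k}{\gamma}+\log\frac K\delta,\qquad m_c=\Big\lceil\frac{C_0\,c\,\Lambda}{\gamma}\Big\rceil.$$

To *collect a batch of order $c$*, run the experiment $\lceil2m_c/\tau\rceil$ times and spend a session on each of the first $m_c$ flagged episodes. Add all their states, with teacher labels, to a global dataset $D$. Other unfinished episodes are abandoned.

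---

**Algorithm 1: $\mathtt{Repair}(G,k',r)$.** At most $r$ turns remain when $G$ hands over.

1. Set $W_0=\emptyset$. If $r\ge1$, collect a batch of order $k'+1$ from $\mathtt{Takeover}(G)$, and set $P_0=\mathtt{NTP}(D)$. If $r=0$, every $P_j$ is the empty continuation.
2. For $j=1,\dots,k'$:
   - Collect a batch from $\mathtt{Review}(G,P_{j-1},W_{j-1})$, of order $j$ if $r\ge1$ and of order $1$ if $r=0$.
   - Set $g_j=\mathtt{NTP}(D)$ and $W_j=W_{j-1}\cup\{g_j\}$. If $r=0$, go to the next $j$.
   - Define the gate $G_j$: run $G$ and then $P_{j-1}$. At the first state $s$ after $G$ hands over where $g_j$ and $P_{j-1}$ disagree, play $g_j[s]$ and hand over.
   - Set $(P'_j,W'_j)=\mathtt{Repair}(G_j,\,j-1,\,r-1)$.
   - Define $P_j$: follow $P_{j-1}$ until that first disagreement $s$. If $W'_j$ endorses $(s,g_j[s])$, then *switch*: play $g_j[s]$ and continue with $P'_j$. Otherwise follow $P_{j-1}$ to the end.
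3. Return $(P_{k'},W_{k'})$.

**`AutoRepair`** starts with $D=\emptyset$ and calls $\mathtt{Repair}(G_\emptyset,k,H)$, where $G_\emptyset$ immediately hands over the empty prefix. It outputs the returned continuation $\widehat P$.

---

### 3.3 Main Result: Subpolynomial Supervision in Every Environment

**Theorem 3.2 (Autocurriculum for agents).** Under Assumption 2.1, for every $k$, `AutoRepair` satisfies $\mathrm{Exc}(\widehat P)\le\varepsilon$ with probability at least $1-\delta$. For a suitable $k$, it makes $Q^{O(1)}$ calls to $\mathtt{NTP}$ and uses

$$n_{\mathtt{CoT}}\le\bar d\,(1+\eta/\varepsilon)\,Q^{O(1)}.$$

When $\eta=0$, the following bounds also hold.

- **(a)** For every $H$, taking $k=\lceil\sqrt L\rceil$ gives $n_{\mathtt{CoT}}=O(\bar d\,L^{3/2}4^{\sqrt L})$.
- **(b)** Taking $k=\lceil L\rceil+1$ gives $n_{\mathtt{CoT}}=O_H(\bar d\,L^{H+1}\log L)$.
- **(c)** A variant achieves $n_{\mathtt{CoT}}=O_H(\bar d\,L^{H}\log L)$. It additionally searches $\Pi$ for models that fit $D$ and endorse none of a given set of rejected transcripts.

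In each case, the number of episodes played is at most $O(L/\varepsilon)$ times the stated bound on $n_{\mathtt{CoT}}$.

*Proof.* See Appendix B.1.

**Proof sketch.** We show inductively that $j$ rounds reduce the loss behind a gate $G$ to about $(2\gamma)^j\mu(G)$. Both $P_{j-1}$ and $g_j$ fit the takeover data, so $\mu(G_j)$ is at most about $\gamma\mu(G)$. The recursive call therefore needs only $j-1$ rounds to bring its loss down to $(2\gamma)^{j-1}\gamma\mu(G)$.

A failure without a switch is an old failure on which $g_j$ or a veto model is wrong. All these models fit the review batch, so only a $\gamma$ fraction of the old failures survive. Adding the two contributions completes the induction.

Each nested call uses up one turn, and there are $\binom ki$ calls at depth $i$. For fixed $H$, the total is polynomial in $k$. For long horizons, we balance $2^k$ calls against batches of size about $d\,\varepsilon^{-1/k}$.

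### 3.4 Extension to Imperfect Verifiers and Stochastic Models

**Corollary 3.3 (Imperfect verification).** Let true correctness be another function of $(\omega,y_{1:H})$. Suppose the verifier rejects the teacher with probability at most $\eta$. Suppose also that, given any transcript and given that the episode is incorrect, it rejects with probability at least $\kappa>0$. Run `AutoRepair` with target $\kappa\varepsilon$. With probability at least $1-\delta$, the true error of $\widehat P$ exceeds the teacher's by at most $\varepsilon$.

*Proof.* Cleanliness is a function of the transcript, so $\kappa\Pr(\text{incorrect and not clean})\le\mathrm{Exc}(\widehat P)\le\kappa\varepsilon$. Clean episodes contribute at most the teacher's true error. ∎

**Corollary 3.4 (Distillation from token probabilities).** Let $\Pi$ be a finite class of stochastic models containing the teacher. Suppose a query lets the learner sample the teacher's response itself while reading the teacher's next-token distributions. Let $\mathtt{NTP}$ return a model that matches all recorded distributions. Then the main bound of Theorem 3.2 holds with $d=\lceil\log_2|\Pi|\rceil$. In particular, $\mathrm{Err}(\widehat P)\le\mathrm{Err}(\pi^\star)+\varepsilon$.

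*Proof.* Attach $T$ independent uniform random numbers to each observation, and let every model use them for inverse-CDF sampling. This gives a deterministic class of size at most $|\Pi|$. A model matching the recorded distributions reproduces the recorded responses. ∎

## 4 Lower Bounds: The Cost of Each Turn

### 4.1 Main Result: The Recursion Is Unavoidable

The next theorem allows the learner to know $\Pi$, to use unlimited computation, and to query the teacher at arbitrary states. The learner may even choose the environment's random draws during training.

**Theorem 4.1 (Necessary supervision).** Let $\varepsilon$ be sufficiently small and let $d\ge\min\{H,\sqrt L\}$. Fix any episode budget $n$, and let $T\ge CL\log(nL)$ for a universal constant $C$. There is a class over three tokens, of dimension at most $d$, with the following property. If a learner plays at most $n$ episodes and achieves $\mathrm{Err}\le\varepsilon$ with probability greater than $1/2$ whenever Assumption 2.1 holds with $\eta=0$, then

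$$n_{\mathtt{CoT}}\ge d\,Q^{1/7}.$$

The same statement holds with each of the following bounds.

- **(a)** If $H\ge\sqrt L$, then $n_{\mathtt{CoT}}\ge d\,2^{\sqrt L}/(256L)$.
- **(b)** If $\varepsilon$ is sufficiently small in terms of $H$, then $n_{\mathtt{CoT}}=\Omega_H\big(d\,(L/\log L)^H\big)$.

*Proof.* See Appendix B.2.

For example, take $d=H=\lceil\sqrt L\rceil$ and $n=\mathrm{poly}(1/\varepsilon)$. Then $T=O(L^2)$ suffices, so even $\mathrm{poly}(d,H,T,\log(1/\varepsilon))$ sessions are not enough.

**Proof sketch.** At each turn the agent takes one of $b+1$ exits, so its route is an $H$-digit number $x$ in base $b+1$. Nonzero exits are doors that are rarely open and require passwords. We number the doors so that the first $v$ passwords give access to exactly the routes $x\le v$.

The verifier rejects route $x$ precisely when door $x+1$ was open. An agent that knows $v$ passwords therefore receives no information about doors beyond $v+1$. The teacher can supply the next password, but using it opens a new route with a new way to fail. On the rare episodes where every door is open, only the last route succeeds. All $(b+1)^H-1$ passwords must thus be learned, one query at a time. A prefix encoding keeps the dimension at most $H$.

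**Remark 4.2 (Finite classes).** When $\eta=0$, a learner that can enumerate a finite class needs only $\log_2|\Pi|$ sessions, by the halving algorithm (Littlestone, 1988). This is unavailable to a learner that sees $\Pi$ only through $\mathtt{NTP}$ on teacher data. For such learners, Theorem 4.1 holds with $\log_2|\Pi|\le d\log_2L$, as we show at the end of Appendix B.2.

### 4.2 The Cost of Rejecting the Teacher

The factor $\eta/\varepsilon$ in Theorem 3.2 is necessary even for one turn.

**Proposition 4.3.** Let $H=1$, $\eta\ge2\varepsilon$ and $T\ge\log_2(16(n+1))$. There is a class of dimension at most $d$ with the following property. For any learner with at most $n$ episodes and $d\eta/(512\varepsilon)$ sessions, some instance satisfying Assumption 2.1 gives $\mathrm{Err}(\widehat P)>\mathrm{Err}(\pi^\star)+\varepsilon$ with probability at least $1/2$.

*Proof.* See Appendix B.3.

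## 5 Discussion

An outcome verifier reveals the mistakes that matter under the agent's current behavior. Fixing them changes which other mistakes matter. Our bounds measure how long this can continue: each turn costs one more factor of $\log(1/\varepsilon)$, until the cost saturates at $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$.

**Limitations and open directions.**

*Remaining gaps.* For fixed $H$, we do not know whether $\mathtt{NTP}$ alone can attain exponent $H$ instead of $H+1$. For long horizons, the constant multiplying $\sqrt L$ in the exponent lies between $1$ and $2$. The lower bounds require $d\ge\min\{H,\sqrt L\}$.

*Misspecification.* The teacher belongs to $\Pi$ and answers at states reached by the learner. We do not treat teachers outside the class.

*Deployment cost.* The returned agent may run up to $K$ models per turn. It is open when this ensemble can be made much smaller.

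*Reinforcement learning.* It remains to understand how a reference model with coverage can replace the teacher in general stochastic environments.

## A Related Work

**Autocurriculum and boosting.** The closest work is Rajaraman et al. (2026a), whose supervised setting corresponds to $H=1$. It builds on boosting (Freund, 1995) and learning from counterexamples (Angluin, 1988; Głuch and Urbanke, 2021). Reducing error recursively on filtered distributions goes back to Schapire (1990). Rajaraman et al. (2026b) learn length-$T$ semiautomata with $2^{\widetilde O(\sqrt{\log T})}$ queries. That exponent also comes from a recursion, but it concerns sequence length, and their dependence on accuracy remains $1/\varepsilon$.

**Interactive imitation learning.** Labeling the learner's states and aggregating the data is the idea behind DAgger (Ross et al., 2011). Sekhari et al. (2023) reduce expert queries under bounded eluder dimension and prove lower bounds in terms of the star number. Theorem 3.2 needs neither quantity to be finite, because it uses the verdicts. Other benefits of interaction are known for per-state annotation costs (Li and Zhang, 2024) and for noisy experts (Sriraman et al., 2026; Lee et al., 2026), with costs polynomial in $1/\varepsilon$. Balcan et al. (2026) improve generators using learned step verifiers, under Littlestone-type conditions.

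**Vetoes.** Requiring agreement among several consistent models is an established idea in selective classification (Goldwasser et al., 2020). Goel et al. (2026) apply it to trajectory prefixes to decide when an imitator should stop. Hanneke et al. (2018) combine generative models to suppress invalid outputs. Our vetoes are of the same kind. Here a veto returns control to an earlier agent, which lets us charge its mistakes to that agent's failures.

**Lower bounds.** The hidden keys below are the familiar singleton obstruction from active learning (Hanneke and Yang, 2015). The new ingredient is a verifier that forces exponentially many such problems to be solved in sequence.

## B Proofs for Main Results

### B.1 Autocurriculum for Agents: Proof of Theorem 3.2

Give the initial call depth $0$. A call at depth $i$ has $r=H-i$. Its gate hands over only prefixes of length at least $i$, since each nested gate plays at least one additional turn.

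Calls at depth $i\le H$ correspond to strictly decreasing sequences of $i$ loop indices in $[k]$. There are therefore $\binom ki$ such calls, containing $\binom{k}{i+1}$ loop iterations in total. In particular, the depth is at most $R$, and there are at most $K$ batches and $K$ calls to $\mathtt{NTP}$.

Say that a model *errs* on an episode if $\pi[s]\ne\pi^\star[s]$ at some state $s$ of that episode. Except for the confidence $1-\delta$, all probabilities below refer to a fresh seed, with the trained objects held fixed.

**Lemma B.1 (Batch guarantee).** With probability at least $1-\delta$, the following holds for every batch. Let $c$ be its order and let $E$ be the event that its experiment flags an episode. For every set $U$ of at most $c$ models consistent with the batch,

$$\Pr(E\text{, and some model in }U\text{ errs on the episode})\le\gamma\Pr(E)+\tau.$$

The proof is in Appendix C.1. We work on this event from now on. Since $D$ only grows, the lemma applies to all models trained after the batch.

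**Lemma B.2 (Corrections are rare).** In every call with $r\ge1$, we have $\mu(G_j)\le\gamma\mu(G)+\tau$.

*Proof.* Fix a seed on which $G$ hands over, and consider the episode completed by the teacher. Suppose none of $P_0,g_1,\dots,g_j$ errs on it. Then $P_0$ plays this same completion. If $P_{t-1}$ plays it for some $t\le j$, then $g_t$ never disagrees with $P_{t-1}$ along it. So $G_t$ does not hand over, and $P_t$ also plays this completion. By induction, $G_j$ does not hand over.

Thus $G_j$ hands over only if one of $j+1\le k'+1$ models errs on a flagged takeover episode. Lemma B.1 gives the claim. ∎

Within a call, let $\ell_j$ be the probability that all three of the following occur:

1. $G$ hands over.
2. $W_j$ endorses the handed-over prefix.
3. The episode completed by $P_j$ is rejected and is not clean.

Define $\beta_{R+1}=0$ and $(1-\gamma)\beta_i=\beta_{i+1}+\gamma\eta+2\tau$ for $0\le i\le R$.

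**Lemma B.3 (Loss contraction).** Every call at depth $i$ satisfies $\ell_j\le(2\gamma)^j\mu(G)+\beta_i$ for $0\le j\le k'$.

*Proof.* We use downward induction on $i$, and induction on $j$ within a call. The case $j=0$ holds because $\ell_0\le\mu(G)$. For $j\ge1$, split the seeds counted by $\ell_j$ into two cases.

*Case 1: $P_j$ switches.* This requires $r\ge1$. The gate $G_j$ hands over, $W'_j$ endorses its prefix, and the completion by $P'_j$ is rejected and not clean. This is the event counted by the final loss of the recursive call. By induction and Lemma B.2, its probability is at most

$$(2\gamma)^{j-1}\big(\gamma\mu(G)+\tau\big)+\beta_{i+1}.\tag{2}$$

*Case 2: $P_j$ does not switch.* The episode is then the one completed by $P_{j-1}$. Since $W_{j-1}\subseteq W_j$, it belongs to the flagged event $E_j$ of the $j$th review. Clean rejected episodes have probability at most $\eta$, so

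$$\Pr(E_j)\le\ell_{j-1}+\eta.$$

Let $U=\{g_j\}\cup W'_j$, with $W'_j=\emptyset$ when $r=0$. We claim that some model in $U$ errs on this episode.

Suppose not. The model $g_j$ endorses the handed-over prefix and does not err, so that prefix is clean. The whole episode is not clean, so there is a first later state $s$ at which $P_{j-1}$ departs from the teacher. If $r=0$, this is already a contradiction. Otherwise, since $g_j$ does not err, $s$ is its first disagreement with $P_{j-1}$, and the prefix $(s,g_j[s])$ is clean. Every state of this prefix belongs to the episode. No model in $W'_j$ errs, so $W'_j$ endorses the prefix. Hence $P_j$ switches, a contradiction.

All models in $U$ were trained after the review batch, and $|U|$ is at most the order of that batch. By Lemma B.1, Case 2 has probability at most

$$\gamma(\ell_{j-1}+\eta)+\tau.\tag{3}$$

Adding (2) and (3), and using the induction hypothesis and $2\gamma\le1$, gives

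$$\ell_j\le(2\gamma)^j\mu(G)+\gamma\beta_i+\beta_{i+1}+\gamma\eta+2\tau=(2\gamma)^j\mu(G)+\beta_i.\qquad∎$$

**Bound on the error.** Every model endorses the empty prefix, so the final loss of the initial call is $\mathrm{Exc}(\widehat P)$. Bernoulli's inequality gives $(1-\gamma)^{R+1}\ge1/2$, and hence $\beta_0\le2(R+1)(\gamma\eta+2\tau)$. By the choices of $\gamma$ and $\tau$,

$$\mathrm{Exc}(\widehat P)\le(2\gamma)^k+2(R+1)\gamma\eta+4(R+1)\tau\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon.$$

**Bound on sessions and episodes.** There are $\binom{k}{\le H-1}$ calls with $r\ge1$. In each, the batch orders sum to at most $(k+1)^2$. Each call with $r=1$ has at most $k$ children, and each child collects at most $k$ batches of order $1$. Therefore

$$n_{\mathtt{CoT}}\lesssim k^2\binom{k}{\le H-1}\frac\Lambda\gamma,\qquad\Lambda\lesssim\bar d\,\log(kK/\gamma).\tag{4}$$

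The number of episodes is at most $O(1/\tau)=O(R/\varepsilon)$ times this bound. All choices below have $R\le k\lesssim L$.

**Choice of $k$.** First let $\eta=0$.

- If $k=\lceil\sqrt L\rceil$, then $K\le2^{k+1}$ and $1/\gamma\lesssim2^{\sqrt L}$. So (4) gives part (a). When $H>\sqrt L/3$, inequality (1) gives $2^{\sqrt L}\le Q^{O(1)}$, which proves the main bound in this range.
- If $H\le\sqrt L/3$, take $k=\lceil L/H\rceil\ge H+1$. Then $1/\gamma\le2^{H+3}$ and
$$\binom{k}{\le H+1}\le\Big(\frac{ek}{H+1}\Big)^{H+1}\le\Big(\frac{2eL}{H^2}\Big)^{H+1}\le Q^4.$$
Together with (1) and (4), this proves the main bound in the remaining range.
- If $k=\lceil L\rceil+1$, then $1/\gamma=O(H)$ and $\Lambda=O_H(\bar d\log L)$. This gives part (b).

A positive $\eta$ multiplies $1/\gamma$ by at most $1+\eta/\varepsilon$ and multiplies $\Lambda$ by $O(L)$. Since $L\le Q$, the main bound follows for all $\eta$.

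**The variant in part (c).** Let $\eta=0$ and $k=\lceil L\rceil+1$. Replace each call with $r=0$ by the following step. Run its gate

$$\big\lceil C_0\tau^{-1}\big(d\log(HT|\Sigma|/\tau)+\log(K/\delta)\big)\big\rceil$$

times. Choose $g\in\Pi$ that fits $D$ and endorses none of the transcripts that were handed over and rejected. The teacher is almost surely such a model. Return the empty continuation and $W=\{g\}$.

This step uses no sessions. Apply Lemma C.1 to the events "the gate hands over, the verifier rejects, and $\pi$ endorses the transcript." With probability at least $1-\delta/K$, the call's final loss is at most $\tau\le\beta_H$, as Lemma B.3 requires. The batches and replaced calls together number at most $2\binom{k}{\le H}\le K$, so the overall confidence remains $1-\delta$.

In calls with $r=1$ we now have $|U|\le2$, so we give their review batches order $2$. The error analysis is otherwise unchanged. The batch orders sum to at most

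$$3(k+1)\binom{k}{H-1}+(k+1)^2\binom{k}{\le H-2}=O_H(L^H).$$

This proves (c). The replaced calls use $O_H(\bar dL^{H+1}/\varepsilon)$ episodes in total. ∎

### B.2 Necessary Supervision: Proof of Theorem 4.1

We prove a parametrized statement and then choose its parameters.

**Proposition B.4.** Let $b\ge1$ and $1\le H_0\le\min\{H,d\}$ be integers with

$$bH_0\big(4+H_0\log_2(b+1)\big)\le L-1.\tag{5}$$

Let $\lambda=\lceil\log_2(16(nH_0+1))\rceil$ and $T\ge b\lambda$. There is a class over three tokens, of dimension at most $d$, with the following property. Any learner with at most $n$ episodes and $d(b+1)^{H_0}/(32H_0^2)$ sessions has $\mathrm{Err}(\widehat P)>\varepsilon$ with probability at least $1/2$ on some instance with $\eta=0$.

Set $J=\lfloor d/H_0\rfloor$, $N=(b+1)^{H_0}-1$, $B=16N$ and $\Sigma=\{0,1,\bot\}$. Condition (5) implies $\varepsilon\le B^{-bH_0}/2$.

**The model class.** A *block* consists of a *key* in $[B]$ followed by a *password* in $\{0,1\}^\lambda$. We treat keys as symbols distinct from bits. A parameter $\theta$ specifies a string $\theta^{a,h}$ of $b(b+1)^{h-1}$ blocks for each copy $a\in[J]$ and turn $h\in[H_0]$.

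An observation is a triple $(a,\sigma,z)$, where $\sigma$ is a string of complete blocks and $z\in[B]^b$. Consider a context at turn $h\le H_0$ whose latest observation is $(a,\sigma,z)$. Write its partial response as $y^{(1)}\cdots y^{(j-1)}y'$, where each $y^{(t)}$ has length $\lambda$ and $|y'|<\lambda$. If $j\le b$, the context has the *probe*

$$u=\sigma\ z_1\,y^{(1)}\ \cdots\ z_{j-1}\,y^{(j-1)}\ z_j\,y'.$$

If $u$ is a prefix of $\theta^{a,h}$, the model $\pi_\theta$ outputs the next symbol of that string, which is a bit. In every other case, including malformed observations and turns after $H_0$, it outputs $\bot$.

**Lemma B.5.** This class has Natarajan dimension at most $JH_0\le d$.

The proof is in Appendix C.2.

**The environment.** Each episode takes place in a uniformly random copy $a\in[J]$. The copies have independent secrets, and we describe one of them.

At turn $h\le H_0$, the agent is in a *room* $(e_1,\dots,e_{h-1})\in\{0,\dots,b\}^{h-1}$ given by its previous exits. The room has $b$ doors. We number its $j$th door by the integer whose $H_0$ digits in base $b+1$ are

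$$(e_1,\dots,e_{h-1},j,0,\dots,0).$$

This is a bijection between all doors and $[N]$. Before learning starts, door $v$ receives an independent uniform key $i_v$ and password $w_v$. The string $\theta^{a,h}$ lists the blocks $i_vw_v$ of the turn-$h$ doors in increasing order. The doors of one room are consecutive in this string.

In a room, the agent observes $(a,\sigma,z)$. Here $\sigma$ is the part of $\theta^{a,h}$ preceding that room's doors, and $z\in[B]^b$ is fresh and uniform. The $j$th door is *open* if $z_1,\dots,z_j$ are the keys of the room's first $j$ doors.

The exit $e_h$ is the largest $j$ such that the $j$th door is open and the response begins with the room's first $j$ passwords. If there is no such $j$, then $e_h=0$. Turns after $H_0$ show blank observations and have no effect.

The *route* is the number $x$ with digits $(e_1,\dots,e_{H_0})$. If $x<N$, let $h$ be the last turn with $e_h<b$. Then door number $x+1$ is the $(e_h+1)$st door of the room visited at turn $h$. We may therefore define the verifier by

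$$\text{reject}\iff x<N\text{ and door number }x+1\text{ was open}.\tag{6}$$

The teacher $\pi_\theta$ outputs the passwords of all open doors, followed by $\bot$'s. It always takes the last open door, so it is never rejected.

**Learning one door at a time.** Call an episode *fully open* if all doors in all visited rooms are open. Under any agent, in any copy, this has probability $B^{-bH_0}$. Let $Y_a$ be the acceptance probability of $\widehat P$ given a fully open episode in copy $a$, and let $\overline Y=J^{-1}\sum_aY_a$. Then

$$\mathrm{Err}(\widehat P)\ge B^{-bH_0}(1-\overline Y).\tag{7}$$

Let $q_a$ count the teacher queries at turns $h\le H_0$ whose latest observation names copy $a$. Expectations below include the random secrets.

**Lemma B.6.** For every $a$, we have $\mathbb E\big[Y_a\,\mathbb I(q_a<N)\big]\le1/8$.

*Proof.* Couple the real run with a modified run that uses the same secrets and randomness. Let the counter $v$ be the number of queries made so far to copy $a$. The modified run treats this copy as follows.

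- The agent's exit is determined using only doors numbered at most $v$.
- Query number $v+1$ is answered using the strings $\theta^{a,h}$ truncated to doors numbered at most $v+1$.
- The run stops if the learner attempts its $N$th query.

Let $\mathcal F_v$ be generated by $i_1,\dots,i_{v+1}$, by $w_1,\dots,w_v$, by the other copies' secrets, and by all remaining randomness. We claim that the modified run, up to and including the choice of query $v+1$, is determined by $\mathcal F_v$.

While the counter is $v$, the current room's digits, padded with zeros, form either $0$ or the number of the last door taken. This number is at most $v$. Every door listed in the room's string $\sigma$ has a smaller number. The exits also depend only on doors numbered at most $v$. The final route satisfies $x\le v$, so the verdict (6) depends only on keys numbered at most $v+1$. Finally, the answer to query $v+1$ is determined by $\mathcal F_{v+1}$. The claim follows by induction.

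The two runs can first differ, before the modified run stops, in only two ways.

1. *An exit differs.* The response must contain, in the appropriate position, the password of the room's first door numbered above $v$. That password is independent of $\mathcal F_v$. This has probability at most $2^{-\lambda}$ per turn.
2. *The answer to query $v+1$ differs.* Let $v'$ be the first door numbered above $v+1$ in the queried string, and say it occupies block $p$. Some probe must match the full string beyond its truncation. Hence the $p$th key in the list formed by the keys of $\sigma$ followed by $z$ must equal $i_{v'}$. The query is determined by $\mathcal F_v$, and $i_{v'}$ is independent of $\mathcal F_v$. This has probability at most $1/B$ per query.

The probability of any such difference is thus at most $nH_02^{-\lambda}+N/B$.

If the modified run finishes, its output is determined by $\mathcal F_{N-1}$, which is independent of $w_N$. By (6), a fully open episode is accepted only if its route is $N$. This requires the agent to output $w_N$ at turn $H_0$. Door $N$ lies in the last room of that turn, so nothing the agent has observed depends on $w_N$. Its expected acceptance probability is therefore at most $2^{-\lambda}$. We conclude that

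$$\mathbb E\big[Y_a\,\mathbb I(q_a<N)\big]\le(nH_0+1)2^{-\lambda}+N/B\le1/8.\qquad∎$$

This argument never uses the distribution of $a$ or $z$ during training, so it remains valid if the learner chooses them.

**Proof of Proposition B.4.** Since $J\ge d/(2H_0)$ and $N\ge(b+1)^{H_0}/2$, the learner uses at most $JN/(8H_0)$ sessions. Thus $\sum_aq_a\le JN/8$, and at most $J/8$ copies have $q_a\ge N$. Lemma B.6 gives $\mathbb E\overline Y\le1/4$.

By Markov's inequality, $\overline Y<1/2$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of secrets. On this event, (7) gives $\mathrm{Err}(\widehat P)>B^{-bH_0}/2\ge\varepsilon$. ∎

**Choice of parameters.** Condition (5) holds whenever $6bH_0^2\log_2(b+1)\le L$.

For the main bound, take $H_0=H_\varepsilon$, $\zeta=L/H_0^2\ge9$ and $b=\lfloor\sqrt\zeta/3\rfloor$. Since $\log_2(b+1)\le b$, condition (5) holds. Moreover,

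$$b+1\ge\max\{2,\sqrt\zeta/3\}\ge\zeta^{1/6}.$$

Proposition B.4 gives the bound $dQ^{1/6}/(32H_\varepsilon^2)$. By (1), $H_\varepsilon\le\log Q$ and $Q\ge L$, so this is at least $dQ^{1/7}$ for large $L$.

For (a), take $b=1$ and $H_0=\lfloor\sqrt L\rfloor-2$. Then $H_0(H_0+4)\le L-4$, so (5) holds, and $2^{H_0}/(32H_0^2)\ge2^{\sqrt L}/(256L)$.

For (b), take $H_0=H$ and $b=\lfloor L/(6H^2\log_2L)\rfloor$.

All three choices have $b+1\le L$ and $H_0\le\min\{H,\sqrt L\}$. The assumptions on $d$ and $T$ therefore suffice. ∎

**Justification of Remark 4.2.** Replace the class by the truncations of the teacher, which keep doors $1,\dots,v_a$ in each copy $a$ for some $v_a\in\{0,\dots,N\}$. Its size is at most $(N+1)^J\le L^d$. Let $\mathtt{NTP}$ truncate each copy at the largest door whose password bits the teacher has output. This model fits the teacher's data. In the modified run it is determined by $\mathcal F_v$, and it agrees with the real oracle's output until the runs first differ. The proof of Lemma B.6 thus applies unchanged.

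### B.3 Proofs of Propositions 3.1 and 4.3

Both proofs use the class of Appendix B.2 with $J=d$, $b=1$, one active turn, and $\lambda=\lceil\log_2(16(n+1))\rceil$. Its dimension is at most $d$. Copy $a$ has a single uniform key $i_a$ and password $w_a$. Let $Y_a$ be the probability that $\widehat P$ outputs $w_a$ when shown copy $a$ with $z=i_a$.

In both constructions, $\mathrm{Err}(\widehat P)-\mathrm{Err}(\pi^\star)\ge2\varepsilon(1-\overline Y)$. As above, it then suffices to prove $\mathbb E\overline Y\le1/4$.

**Proposition 3.1.** Take $B=1$, use a single prompt, and make the second turn the active one. The second observation shows each copy with probability $2\varepsilon/d$ and is otherwise blank. Blank episodes are accepted, and copy $a$ requires $w_a$.

The probability that some demonstration shows copy $a$ is at most $1/8$. Compare with a run that always rejects in copy $a$ and stops at such a demonstration. That run is independent of $w_a$. Before it stops, it differs from the real run only if an episode guesses $w_a$. Hence $\mathbb EY_a\le1/8+(n+1)2^{-\lambda}\le1/4$. ∎

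**Proposition 4.3.** Take $B=\lfloor\eta/(2\varepsilon)\rfloor\ge\eta/(4\varepsilon)$. With probability $1-\eta$, the prompt is blank and the episode is accepted. Otherwise it shows a uniform pair $(a,z)$, and acceptance requires both $z=i_a$ and the password $w_a$. The teacher has error at most $\eta$, and the excess error of $\widehat P$ is $(\eta/B)(1-\overline Y)$.

Compare with a run in which copy $a$ always rejects and its teacher queries always return $\bot$'s. Stop that run if it attempts more than $B/16$ such queries. It is independent of $(i_a,w_a)$. Each query causes a difference with probability at most $1/B$, and each episode with probability at most $2^{-\lambda}$. Therefore

$$\mathbb E\big[Y_a\,\mathbb I(q_a\le B/16)\big]\le1/16+(n+1)2^{-\lambda}\le1/8.$$

There are at most $d\eta/(512\varepsilon)\le dB/128$ queries, so at most $d/8$ copies have $q_a>B/16$. Thus $\mathbb E\overline Y\le1/4$. ∎

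If the rejections at $z\ne i_a$ are regarded as verifier errors, the same construction has a perfectly correct teacher and a false rejection rate of at most $\eta$.

## C Proofs for Supporting Lemmas

### C.1 Proof of Lemma B.1

We first record a standard consequence of bounded Natarajan dimension.

**Lemma C.1.** Let $(A_\pi)_{\pi\in\Pi}$ be events. Suppose each sample point has a list of at most $HT$ contexts such that its membership in $A_\pi$ is determined by the values of $\pi$ on that list. For $\alpha,\delta'\in(0,1/2]$ and a universal constant $C$, draw

$$m\ge C\alpha^{-1}\big(d\log(HT|\Sigma|/\alpha)+\log(1/\delta')\big)$$

independent points. With probability at least $1-\delta'$, every $A_\pi$ of probability greater than $\alpha$ contains one of them.

*Proof.* A class of Natarajan dimension at most $d$ has at most $(eM|\Sigma|^2/d)^d$ restrictions to $M\ge d$ contexts (Haussler and Long, 1995). The events therefore have at most $\Gamma=(2emHT|\Sigma|^2/d)^d$ restrictions to any $2m$ points. For $m\ge8/\alpha$, the probability that some event of mass greater than $\alpha$ misses the sample is at most $2\Gamma\,2^{-\alpha m/2}$ (Blumer et al., 1989). This is at most $\delta'$ when $C$ is large enough. ∎

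Now condition on everything preceding a batch, so that its experiment is fixed. If $\Pr(E)\le\tau$, the conclusion of Lemma B.1 is immediate.

Otherwise the expected number of flagged episodes is at least $2m_c$. By the Chernoff bound, fewer than $m_c$ are flagged with probability at most $e^{-m_c/4}\le\delta/(2K)$. In an infinite sequence of runs, the first $m_c$ flagged episodes are independent draws conditioned on $E$.

Let $A_\pi$ be the event that $\pi$ errs on such an episode. This is determined by the values of $\pi$ at the $HT$ contexts $(s_h,\pi^\star[s_h]_{1:t-1})$. Apply Lemma C.1 with $\alpha=\gamma/c$ and $\delta'=\delta/(2K)$, which is permitted because $c\le k+1$. It gives $\Pr(A_\pi\mid E)\le\gamma/c$ simultaneously for all models consistent with the batch.

Summing over at most $c$ models proves the inequality. A union bound over the at most $K$ batches completes the proof. ∎

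### C.2 Proof of Lemma B.5

All models output $\bot$ on a context without a probe, so a shattered set contains no such context. A shattered set of more than $JH_0$ contexts would therefore contain two with the same pair $(a,h)$. Let their probes be $u$ and $u'$, with $|u|\le|u'|$.

One of the two designated tokens at $u'$ is a bit, say $\xi$. Every model that outputs $\xi$ there has $u'\xi$ as a prefix of $\theta^{a,h}$. This determines whether $u$ is a prefix of $\theta^{a,h}$ and, if so, which bit follows it. All these models thus agree at $u$, contradicting shattering. ∎
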